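# Oracle Lower Bounds for Multi-Solution Transport with Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Serving $n$ objectives with a few models requires deciding which model serves which objective. MosT (Li et al., 2024) alternates a balanced matching with multi-gradient descent. It has an $O(1/T)$ rate on smooth objectives, and a linear rate on strongly convex ones if the matching is assumed to settle. We show that without this assumption, strong convexity gains at most polylogarithmic factors in the worst case. We study the task that MosT performs under uniform marginals: find $\varepsilon$-Pareto stationary solutions and an $\varepsilon^2$-optimal matching, at a transport cost at most $\varepsilon^2$ above that of a given start. Every randomized first-order algorithm needs $\widetilde\Omega(\varepsilon^{-2})$ rounds for this task, even with $\varepsilon^{-10}$ queries per round. The hard instances have $O(\log^4(1/\varepsilon))$ objectives, $O(\log^2(1/\varepsilon))$ solutions, minimizers in the unit ball, and condition numbers below any fixed constant greater than one. With two solutions, polynomially many objectives and unrestricted minimizers, the query complexity is $\Theta(\Delta/\varepsilon^2)$, where $\Delta$ is the initial cost gap. We also show that the matching of MosT can change $\exp(\Omega(n^{1/4}))$ times on strongly convex objectives.

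## 1 Introduction

Many learning problems have far more objectives than the number of models one can afford to train. Many-objective multi-solution transport (MosT), proposed by Li et al. (2024), distributes $n$ objectives among $m$ solutions by optimal transport (OT). It moves each solution along a common descent direction of its objectives, found by the multi-gradient descent algorithm (MGDA), and then recomputes the matching.

Li et al. give two guarantees. Their Theorem 1 bounds the average squared descent direction by $O(1/T)$ for smooth objectives, convex or not. Their Theorem 2 gives a linear rate for strongly convex objectives, starting from an iteration after which the matching is assumed to be stable. They do not bound this iteration, although it comes early in their experiments.

This raises a question: *if every objective is almost a round quadratic, can any algorithm match objectives to solutions faster than the nonconvex rate?* Each fixed matching then gives an easy problem, so the difficulty would have to come from the matching.

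We show that the answer is no in the worst case, up to logarithmic factors, for algorithms that must not end at a noticeably higher transport cost than they started from. MosT has this property. Our instances are small: $O(\log^4(1/\varepsilon))$ objectives and $O(\log^2(1/\varepsilon))$ solutions force $\widetilde\Omega(\varepsilon^{-2})$ rounds of $\varepsilon^{-10}$ queries each. In contrast, $O(\log(1/\varepsilon))$ such rounds suffice when $n\le10\log_2(1/\varepsilon)$. Both statements concern objectives whose minimizers lie in the unit ball.

The construction uses the marginal constraints of OT. They force one solution to take exactly one objective from each of several families, and its choices encode a point of a coarse grid. The objectives share a small nonconvex perturbation, which their strong convexity dominates under any fixed matching. Rematching cancels that strong convexity up to the grid spacing. We design a perturbation that remains hard at this coarse resolution.

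We also treat two solutions. There, polylogarithmically many objectives suffice for a stronger notion of stationarity. For Pareto stationarity, polynomially many objectives with unrestricted minimizers give a bound that is tight up to a constant. Finally, we deduce that the stabilization time in the analysis of Li et al. can be $\exp(\Omega(n^{1/4}))$.

## 2 Related Work

**Single-Solution MOO.** In multi-objective optimization (MOO), MGDA (Désidéri, 2012) converges linearly on smooth strongly convex objectives (Fliege et al., 2019). We use this fact in Appendix A, where we derive it with the merit function of Tanabe et al. (2023).

**Multi-Solution Optimization and Clustering.** Alternating between a constrained assignment and model updates goes back at least to Bradley et al. (2000). Ding et al. (2024) prove an $O(1/T)$ stationarity rate for a generalized Lloyd's algorithm without capacity constraints. Our constructions use these constraints and do not cover their setting. Vattani (2011) shows that Lloyd's algorithm can take exponentially many iterations, and Manthey et al. (2024) study the computational complexity of local search for clustering. Those works concern explicitly given data. We are not aware of an earlier oracle lower bound that excludes a linear rate for balanced matching with strongly convex objectives.

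**Lower Bounds for Stationary Points.** Carmon et al. (2020) prove that smooth nonconvex optimization requires $\Omega(\varepsilon^{-2})$ queries, and Zhou et al. (2025) extend this to parallel queries. We borrow the chain of hidden random directions from this line of work. The argument for parallel rounds goes back to Nemirovski (1994).

Recursive constructions now give the exponent two in dimension seven (Zhou et al., 2026) and, up to logarithms, in dimension six (Ou et al., 2026). Low-dimensional hard nonconvex functions are therefore known, and our Theorem 2 is a reduction from the first of these results. Theorem 1 needs a further property: hardness must survive when each coordinate is resolved on a grid with only polylogarithmically many points. We obtain it with a recursion in which each level runs the level below twice, a pattern also used by Vattani.

## 3 The MosT Problem and Its Hard Instances

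Let $L_1,\dots,L_n:\mathbb R^d\to\mathbb R$ be the objectives, and let $\theta=(\theta_1,\dots,\theta_m)$ be the solutions. We take uniform marginals and assume that $m$ divides $n$. A *matching* is a partition $A=(A_1,\dots,A_m)$ of $[n]$ into equal groups. It corresponds to the plan with $\Gamma_{a,j}=1/n$ for $a\in A_j$. Define
$$F(\theta,A)=\frac1n\sum_{j}\sum_{a\in A_j}L_a(\theta_j),\qquad \Phi(\theta)=\min_A F(\theta,A).$$

The vertices of the transport polytope are the matchings. They are also exactly the minimizers of the regularizer $-\sum_a\max_j\Gamma_{a,j}$ of Li et al. Hence, for any positive regularization weight, their OT step returns a matching that attains $\Phi(\theta)$. At weight zero we assume that it returns a vertex.

Let $\xi_j$ be the minimum-norm point of $\operatorname{conv}\{\nabla L_a(\theta_j):a\in A_j\}$, and let $\bar\xi_j$ be the mean of these gradients. Put
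$$\rho^2=\frac1m\sum_j\|\xi_j\|^2,\qquad \bar\rho^2=\frac1m\sum_j\|\bar\xi_j\|^2.$$
The Pareto residual $\rho$ belongs to MosT. The larger residual $\bar\rho$ belongs to its linearized variant MosT (L), which averages over each group.

**Definition 1 ($\varepsilon$-Solutions).** Given a start $\theta^0$, a pair $(\theta,A)$ is an *$\varepsilon$-solution* if $\rho\le\varepsilon$ and
$$F(\theta,A)\le\min\{\Phi(\theta),\Phi(\theta^0)\}+\varepsilon^2. \tag{1}$$
It is a *strong $\varepsilon$-solution* if also $\bar\rho\le\varepsilon$.

Our lower bounds use the comparison with $\Phi(\theta^0)$, and some condition of this kind is needed to exclude collapse. For example, if $m$ objectives share a minimizer, one can put every solution there and give each of them one such objective. The matching is then optimal and $\rho=0$, however badly the other objectives are served.

**Definition 2 (Instances).** Let $0<\delta\le1/2$. An instance is *$\delta$-isotropic* if each $L_a-\frac12\|\cdot\|^2$ has a $\delta$-Lipschitz gradient. It is *normalized* if each $L_a$ has minimum value zero, attained in the unit ball, and each $\theta^0_j$ lies in that ball. Its *gap* is $\Phi(\theta^0)-\inf\Phi$.

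The objectives of a $\delta$-isotropic instance are $\mu$-strongly convex and $\nu$-smooth, with $\mu=1-\delta$ and $\nu=1+\delta$. If the instance is also normalized, then $0\le\inf\Phi\le\Phi(\theta^0)\le3$.

### 3.1 Algorithms

A *query* at a point of $\mathbb R^d$ returns the values and gradients of all $n$ objectives. A *round* is a batch of queries chosen from the answers to earlier rounds. Algorithms may use randomness and unlimited computation.

An outer iteration of MosT computes an optimal matching and then takes $K$ steps $\theta_j\leftarrow\theta_j+\eta d_j$, where $d_j=-\xi_j/n$. The quantity averaged in Theorem 1 of Li et al. is thus $\rho^2/n^2$. We run MGDA over the assigned objectives only, as their discussion of runtime indicates. Including an objective of weight zero would make $d_j$ vanish.

### 3.2 Encoding a Grid in a Matching

Write a solution as $\theta=(x,p)\in\mathbb R^q\times\mathbb R^q$. For each $i\in[q]$, let $Z_i$ consist of $q+1$ equally spaced points from $-r_i$ to $r_i$. Their spacing is $s_i=2r_i/q$. Our main instance has $m=q+1$ solutions and the $q(q+1)$ objectives
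$$L_{i,z}(\theta)=\tfrac12\|\theta-(0,e_i)\|^2+\omega(\theta)\Big[g(x)+q\big(\tfrac12z^2-zx_i\big)\Big],\qquad z\in Z_i. \tag{2}$$
Here $g$ is a small hidden function and $\omega$ is a cutoff supported near the origin.

Each family has $q+1$ members, but each solution has capacity $q$. At low transport cost, $q$ solutions sit near the points $(0,e_i)$, where the members of a family are indistinguishable. The remaining solution sits near the origin and takes one member $L_{i,z_i}$ of each family.

For this central solution, OT makes $z_i$ a grid point near $x_i$. The coordinate $p$ forces its Pareto weights to be nearly uniform, so stationarity gives $x+\nabla g(x)\approx z$. Together these conditions give
$$|x_i+\partial_i g(x)-\Pi_i(x_i)|\le3s_i\quad\text{for all }i\in[q], \tag{3}$$
where $\Pi_i$ is the projection onto $[-r_i,r_i]$. We call a point satisfying (3) *settled*. Inside the box $\prod_i[-r_i,r_i]$, this is a condition on $\nabla g$ alone.

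## 4 Complexity of MosT

We first record two upper bounds for comparison. The first is the descent argument of Li et al. in our normalization. Both are proved in Appendix A.

**Proposition 1 (Upper Bounds).**

1. For $\nu$-smooth objectives with gap at most $\Delta$, MosT with $0<\eta\le n/\nu$ reaches an $\varepsilon$-solution within $1+2n\Delta/(\eta\varepsilon^2)$ outer iterations. For $\eta=n/\nu$, this is $1+2\nu\Delta/\varepsilon^2$.
2. For normalized $\delta$-isotropic instances and $\varepsilon\le1/2$, a strong $\varepsilon$-solution can be found in $O(\log(1/\varepsilon))$ rounds of $\binom n{n/m}\le2^n$ queries.

### 4.1 Lower Bounds

**Theorem 1 (Polylogarithmically Many Objectives).** For every $\delta\in(0,1/2]$ there is $c>0$ such that the following holds for all sufficiently small $\varepsilon$. There are an integer $q=\Theta_\delta(\log^2(1/\varepsilon))$ and two distributions over normalized $\delta$-isotropic instances with $C^\infty$ objectives, of sizes

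- **(a)** $m=q+1$, $n=q(q+1)$, $d=2q$;
- **(b)** $m=2$, $n=4q^2$, $d=q+1$.

Suppose a randomized algorithm uses at most
$$\frac{c}{\varepsilon^{2}\log^{36}(1/\varepsilon)}$$
rounds of at most $\varepsilon^{-10}$ queries each. Then it finds an $\varepsilon$-solution in case (a), or a strong $\varepsilon$-solution in case (b), with probability at most $\varepsilon$.

The proof is in Appendices B.1 and B.2. Its main step constructs a function $g$ for which settled points are hard to find. The widths $r_i$ range over $\Theta(\log(1/\varepsilon))$ scales, and the narrow coordinates are reused each time a wider block advances.

Since $n$, $m$ and $d$ are polylogarithmic, part (a) excludes a query bound $\operatorname{poly}(n,m,d)\,\varepsilon^{-b}$ for $\varepsilon$-solutions, for every $b<2$. For the same reason, the factor $n^2$ between $\rho^2$ and the measure of Li et al. affects only logarithms. For fixed $K$, their $O(1/T)$ rate is therefore tight up to logarithmic factors on normalized $\delta$-isotropic instances.

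**Theorem 2 (Two Solutions).** There is an absolute constant $c>0$ with the following property. Let $\delta\in(0,1/2]$ and $0<\varepsilon^2\le c\delta\Delta$. For some $n\le2(11\Delta/\varepsilon^2)^7$, consider the $\delta$-isotropic instances with $n$ objectives, $m=2$, $d=8$ and gap at most $\Delta$. Any randomized algorithm that finds an $\varepsilon$-solution of each such instance with probability at least $1/2$ makes at least $c\delta\Delta/\varepsilon^2$ queries in the worst case.

The proof, in Appendix B.3, reduces an arbitrary smooth nonconvex problem to MosT. For fixed $\delta$, the theorem and Proposition 1 show that MosT with $K=1$ and $\eta=n/\nu$ is optimal on this class up to a constant. These instances are not normalized.

## 5 Assignment Dynamics

Assumption 2 of Li et al. requires an iteration $s$ after which all nonzero entries of the plan stay nonzero. For matchings, this means that the matching never changes again. Their linear rate starts at iteration $s$.

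**Corollary 1 (Late Stabilization).** Fix $\delta\in(0,1/2]$, $K\ge1$, and a deterministic rule for breaking OT ties using the observed answers. For infinitely many $n=m(m-1)$, there is a normalized $\delta$-isotropic instance on which MosT with $\eta=1/(2\nu)$ changes its matching at least $\exp(cn^{1/4})$ times. Here $c>0$ depends only on $\delta$.

On these instances, any $s$ satisfying the assumption is at least $\exp(cn^{1/4})$. The proof, in Appendix B.4, uses linear convergence itself: a matching that lasted long would produce an $\varepsilon$-solution earlier than Theorem 1 allows.

## 6 Conclusion

For the task in Definition 1, a balanced matching can make polylogarithmically many nearly round quadratics as hard as a general smooth nonconvex function, up to logarithmic factors. The exponent in the first guarantee of Li et al. cannot be improved by assuming strong convexity. The waiting time in their second guarantee has no polynomial bound.

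Two gaps remain. The number of objectives needed for hardness lies between orders $\log(1/\varepsilon)$ and $\log^4(1/\varepsilon)$. We also do not know whether Theorem 1(a) holds with constant $m$. We have not optimized the exponent 36.

## Broader Impact

These are worst-case results on constructed instances, and they are consistent with the fast stabilization observed in practice. They show that an explanation of that behavior must use more than the conditioning of the individual objectives.

## A Background on MGDA and Upper Bounds

The minimum-norm point satisfies $\langle\nabla L_a(\theta_j),\xi_j\rangle\ge\|\xi_j\|^2$ for all $a\in A_j$. With $\sigma=\eta/n\le1/\nu$, smoothness gives
$$L_a(\theta_j-\sigma\xi_j)\le L_a(\theta_j)-\tfrac\sigma2\|\xi_j\|^2. \tag{4}$$

**Proof of Proposition 1.** By (4), an outer iteration lowers $\Phi$ by at least $\sigma\rho^2/2$, where $\rho$ is measured just after the OT step. Condition (1) holds at each such moment. Summing the decreases proves part 1.

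For part 2, run gradient descent from the origin on the mean objective of every possible group, in parallel. After $O(\log(1/\varepsilon))$ rounds, each is within $\varepsilon^2/(2\nu)$ of its minimum, so its gradient has norm at most $\varepsilon$. Choose the matching with the smallest total computed value. Its cost is at most $\inf\Phi+\varepsilon^2$. ∎

**A fixed group.** For $\mu$-strongly convex objectives, let
$$\Psi(\theta_j)=\max_y\min_{a\in A_j}\big(L_a(\theta_j)-L_a(y)\big).$$
For $\kappa>0$, the minimax theorem gives
$$\max_y\min_{a\in A_j}\Big[\langle\nabla L_a(\theta_j),\theta_j-y\rangle-\tfrac\kappa2\|\theta_j-y\|^2\Big]=\frac{\|\xi_j\|^2}{2\kappa}.$$
Taking $\kappa=\nu$ and $\kappa=\mu$, and then using (4), we obtain
$$\frac{\|\xi_j\|^2}{2\nu}\le\Psi(\theta_j)\le\frac{\|\xi_j\|^2}{2\mu},\qquad \Psi(\theta_j-\sigma\xi_j)\le(1-\sigma\mu)\Psi(\theta_j). \tag{5}$$

## B Lower Bound Proofs

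Fix a $C^\infty$ function $S:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$, one on $[1,\infty)$, and has positive derivative on $(0,1)$. Set $\omega(\theta)=1-S(8\|\theta\|-1)$. Then $\omega=1$ for $\|\theta\|\le1/8$ and $\omega=0$ for $\|\theta\|\ge1/4$. The norms of its gradient and Hessian are bounded independently of the dimension. All matrix norms are operator norms.

### B.1 The Hidden Function

**Lemma 1.** For every $\delta\in(0,1/2]$ there is an integer $B\ge2000$ with the following property. For an integer $H\ge1$, let $q=2B(H+1)^2$ and $r=q^{-7}$. There are fixed widths $r_1,\dots,r_q\in[2^{-H/2}r,r]$ and a random $C^\infty$ function $g:\mathbb R^q\to\mathbb R$ such that:

1. Everywhere, $|g|\le qr$, $\|\nabla g\|\le qr$ and $\|\nabla^2g\|\le\delta/2$.
2. Suppose an algorithm makes at most $2^{H+1}-2$ rounds of at most $2^{10H}$ queries to $(g,\nabla g)$, and outputs at most $2^{10H}$ points. The probability that some output is settled is at most $2^{-H}$.

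**Proof.**

*Step 1: construction.* Let $k=B(H+1)$. Split $[q]$ into $2(H+1)$ blocks of size $k$, a left and a right block for each height $h=0,\dots,H$. For coordinates at height $h$, set $r_i=2^{(h-H)/2}r$. With $E=kr^22^{-H}$, this means $kr_i^2=2^hE$.

Consider the complete binary tree of height $H$, with leaves at height zero. The left and right children of $v$ are $v0$ and $v1$. Let $I_v$ be the block given by the height and side of $v$, counting the root as left. Many nodes share each block.

For each node, independently draw a uniform $u_v\in\{-1,1\}^{I_v}$ and put
$$b_v(x)=\frac{10}k\sum_{i\in I_v}u_{v,i}\tanh(x_i/r_i)\in(-10,10).$$
Let $\chi(b)=S((b-1)/4)$, $\varphi(b)=(b+10)/20$ and $W_h=(2h+1)2^h$. For a node $v$ of height $h$, define recursively
$$Q_v=\begin{cases}\varphi(b_v),&h=0,\\ P_{v0}+S(b_{v0}-3)\,P_{v1}+2^hS(b_{v1}-3)\,\varphi(b_v),&h\ge1,\end{cases} \tag{6}$$
$$P_v=2^h\chi(b_v)+S(b_v-2)\,W_h+\big(1-S(b_v-2)\big)Q_v. \tag{7}$$
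A node switches off its own subtree as $b_v$ passes through $[2,3]$. Only afterwards, as $b_v$ passes through $[3,4]$, does it switch on its successor.

*Step 2: size and smoothness.* Induction gives
$$0\le Q_v\le W_h,\qquad 0\le P_v\le(2h+2)2^h.$$
Direct differentiation gives $\|\nabla b_v\|\le10(2^hE)^{-1/2}$ and $\|\nabla^2b_v\|\le10(2^hE)^{-1}$.

Fix a point $x$ and an internal node $v$. If $b_{v0}(x)\le3$, the middle term of (6) has zero value, gradient and Hessian at $x$. If $b_{v0}(x)>3$, then $P_{v0}=2^{h-1}\chi(b_{v0})+W_{h-1}$ near $x$. In either case, there is one child $w$ such that $P_v$ agrees to second order at $x$ with
$$U_1(b_v,b_{v0},b_{v1})+U_2(b_v,b_{v0},b_{v1})\,P_w.$$
Here $0\le U_2\le1$. On $[-10,10]^3$, the first and second partial derivatives of $U_1$ are $O((h+1)2^h)$, and those of $U_2$ are $O(1)$.

Let $G_h$ and $G'_h$ be the suprema of $E^{1/2}\|\nabla P_v\|$ and $E\|\nabla^2P_v\|$ over all points and all nodes of height $h$. For an absolute constant $C$, the product rule gives $G_0,G'_0\le C$ and
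$$G_h\le G_{h-1}+C(h+1)2^{h/2},\qquad G'_h\le G'_{h-1}+C2^{-h/2}G_{h-1}+C(h+1).$$
Hence $G_h\le C_1(h+1)2^{h/2}$ and $G'_h\le C_1(h+1)^2$ for an absolute $C_1\ge1$. Define
$$g=-\gamma E\,P_{\rm root},\qquad \gamma=\frac{\delta}{2C_1(H+1)^2}.$$
Then $|g|\le qr^2$, $\|\nabla g\|\le\sqrt k\,r$ and $\|\nabla^2g\|\le\delta/2$. This proves part 1.

*Step 3: an unfinished tree has a block with a large gradient.* Let $c_0=\min\{1/20,\min_{[2,4]}\chi'\}>0$. Write $\nabla_I$ for the gradient in the coordinates $I$.

**Claim.** If $b_v(x)<4$, then some node $w$ in the subtree of $v$ satisfies $b_w(x)<4$ and
$$\nabla_{I_w}P_v(x)=\kappa\,\nabla_{I_w}b_w(x)\quad\text{for some }\kappa\ge c_02^{\operatorname{height}(w)}.$$
If $b_v(x)\ge2$, we take $w=v$.

We use induction on the height $h$ of $v$. The function $P_v$ depends on the block $I_v$ only through $b_v$, and
$$\frac{\partial P_v}{\partial b_v}=2^h\chi'(b_v)+S'(b_v-2)(W_h-Q_v)+\big(1-S(b_v-2)\big)\frac{2^h}{20}S(b_{v1}-3),$$
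where the last factor is read as one for a leaf. All three terms are nonnegative.

If $2\le b_v<4$, the first term is at least $c_02^h$. If $b_v<2$ and either $v$ is a leaf or $b_{v1}\ge4$, the third term is at least $c_02^h$. In these cases take $w=v$.

Otherwise $v$ is internal, $b_v<2$ and $b_{v1}<4$. Near $x$ we have $P_v=2^h\chi(b_v)+Q_v$. There are two cases.

- **Suppose $b_{v0}<4$.** Take $w$ from the claim for $v0$. Its block differs from $I_v$ and $I_{v1}$, so only the first two terms of (6) matter. If $w\ne v0$, then $b_{v0}<2$, and the middle term vanishes near $x$. If $w=v0$, then $P_{v1}$ does not depend on $I_w$, and the middle term adds $S'(b_{v0}-3)P_{v1}\ge0$ to $\kappa$.
- **Suppose $b_{v0}\ge4$.** Take $w$ from the claim for $v1$. Its block differs from $I_v$ and $I_{v0}$. Near $x$, the function $P_{v0}$ depends only on $I_{v0}$. The middle term of (6) contributes exactly $\nabla_{I_w}P_{v1}$. The last term adds a nonnegative amount to $\kappa$ if $w=v1$, and contributes nothing otherwise.

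This proves the claim.

*Step 4: settled points have $b_{\rm root}\ge4$.* Choose $B\ge2000$ with $B>12C_1/(c_0\delta)$. Since $\gamma q=\delta B/C_1$, we have $c_0\gamma/2>6/q$.

Suppose $b_{\rm root}(x)<4$, and take $w$ from the claim. Since $b_w(x)<4$, some $i\in I_w$ has $\tanh(y)<0.4$, where $y=u_{w,i}x_i/r_i$. Thus $y<1/2$. The claim and the identity $kr_i^2=2^{\operatorname{height}(w)}E$ give
$$-u_{w,i}\,\partial_ig(x)\ge10c_0\gamma r_i\tanh'(y).$$
Consequently,
$$-u_{w,i}\big(x_i+\partial_ig(x)-\Pi_i(x_i)\big)\ge r_i\big[\max\{-y-1,0\}+10c_0\gamma\tanh'(y)\big].$$
If $y\le-2$, the bracket is at least one. If $-2<y<1/2$, it is at least $c_0\gamma/2$, because $\tanh'(2)>1/20$. In both cases the right side exceeds $6r_i/q=3s_i$, so $x$ is not settled.

*Step 5: each round reveals one node.* List the $T=2^{H+1}-1$ nodes in post-order as $v_1,\dots,v_T$: first the left subtree, then the right subtree, then the node itself. Let $g^{(t)}$ be obtained from $g$ by replacing $b_{v_l}$ with the constant zero for all $l>t$. It depends only on $u_{v_1},\dots,u_{v_t}$. We claim that
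$$b_{v_l}(x)<1\ \text{ for all }l\ge t\quad\Longrightarrow\quad g=g^{(t)}\ \text{ near }x. \tag{8}$$

To see this, regard the $b_v$ as free variables subject to these inequalities, and fix $v=v_l$ with $l>t$. The quantities $\chi(b_v)$, $S(b_v-2)$ and $S(b_v-3)$ vanish, so $b_v$ can enter only through $\varphi(b_v)$.

- If $v$ is internal, this term is multiplied by $S(b_{v1}-3)$, and $v1=v_{l-1}$.
- If $v$ is a leaf, it is the leftmost leaf in the subtree of some right child $w1$. The whole of $P_{w1}$ is multiplied by $S(b_{w0}-3)$, and $w0=v_{l-1}$.

In both cases the multiplier is zero, since $l-1\ge t$. This proves (8).

Fix the algorithm's seed and pad it to $T-1$ rounds. Consider an auxiliary run in which round $t$ is answered using $g^{(t)}$, and regard the outputs as round $T$. A point $x$ of round $t$ is independent of $u_{v_l}$ for every $l\ge t$. Hoeffding's inequality therefore gives
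$$\Pr[b_{v_l}(x)\ge1]\le e^{-k/200}.$$
The probability that any of these events occurs is at most
$$T^2\,2^{10H}e^{-k/200}\le2^{12(H+1)}e^{-10(H+1)}\le2^{-H}.$$
If none occurs, (8) and induction on $t$ show that the true run equals the auxiliary run. Every output then has $b_{\rm root}<1$, and by Step 4 none is settled. ∎

### B.2 Proof of Theorem 1

**Parameters.** With $q=2B(H+1)^2$, choose the largest $H$ such that $\varepsilon\le q^{-9}2^{-H/2}$. Then
$$q=\Theta_\delta(\log^2(1/\varepsilon)),\qquad 2^H=\Theta_\delta\big(\varepsilon^{-2}\log^{-36}(1/\varepsilon)\big).$$
In particular, $2^H\ge1/\varepsilon$ for small $\varepsilon$. Take $g$ from Lemma 1. For every $i$,
$$q\varepsilon\le s_i/2\le q^{-2}. \tag{9}$$

In both constructions, the objectives have the form
$$L_a(\theta)=\tfrac12\|\theta-c_a\|^2+\omega(\theta)\big(g(x)+\ell_a(x)\big),\qquad \theta=(x,p).$$
The centers satisfy $1/3\le\|c_a\|\le1$. The functions $\ell_a$ are affine, with $|\ell_a|\le2qr$ and $\|\nabla\ell_a\|\le2qr$ on $\|x\|\le1/4$.

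The second summand is at most $3qr$ in absolute value. Its Hessian has norm at most $\delta/2+O(qr)\le\delta$ for small $\varepsilon$. It vanishes near $c_a$, so $c_a$ minimizes $L_a$ with value zero.

The centers and affine functions do not depend on $g$, so one query to $g$ simulates one query to the instance. By Lemma 1, it suffices to show that every solution of the required kind contains some $\theta_j=(x,p)$ with $x$ settled.

**Localization.** Let $\bar c_j$ be the mean of the centers in $A_j$. Then
$$\frac1{2n}\sum_j\sum_{a\in A_j}\|\theta_j-c_a\|^2=V(A)+\frac1{2m}\sum_j\|\theta_j-\bar c_j\|^2, \tag{10}$$
where
$$V(A)=\frac1{2n}\sum_a\|c_a\|^2-\frac1{2m}\sum_j\|\bar c_j\|^2.$$
Let $V^*=\min_AV(A)$, and let $\theta^0$ consist of the means of a fixed minimizing matching. This start does not depend on $g$, and the instance is normalized.

We have $\Phi(\theta^0)\le V^*+3qr$ and $\varepsilon^2\le qr=q^{-6}$. Hence every $\varepsilon$-solution satisfies
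$$V(A)-V^*+\frac1{2m}\sum_j\|\theta_j-\bar c_j\|^2\le7q^{-6}. \tag{11}$$

**Part (a).** Use the objectives (2), and let $(\theta,A)$ be an $\varepsilon$-solution. If $n_{ij}$ members of family $i$ belong to $A_j$, then
$$V(A)=\frac12-\frac1{2mq^2}\sum_{i,j}n_{ij}^2.$$
Since $\sum_jn_{ij}=q+1$ and $n_{ij}\le q$, we have $\sum_jn_{ij}^2\le q^2+1$. Equality holds exactly when family $i$ is split into parts of sizes $q$ and $1$.

Thus $V$ is minimized exactly when $q$ groups each lie within a different family and the remaining group has one member of every family. Every other matching has $V(A)-V^*\ge1/(2mq^2)>7q^{-6}$.

By (11), $A$ is a minimizer and $\|\theta_j-\bar c_j\|\le q^{-2}$ for all $j$. The mixed group has mean $(0,\mathbf 1/q)$, of norm $q^{-1/2}$. So $\omega=1$ near its solution $(x,p)$, and $\omega=0$ near all the other solutions. Let its objectives be $L_{i,z_i}$ for $i\in[q]$.

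*Stationarity.* Some convex combination of their gradients, with weights $\lambda$, has norm at most $\sqrt m\,\varepsilon\le q\varepsilon$. This combination is
$$\Big(x+\nabla g(x)-q\sum_i\lambda_iz_ie_i,\;\;p-\lambda\Big).$$
Its second component, together with (9) and $\|p-\mathbf 1/q\|\le q^{-2}$, gives $|q\lambda_i-1|\le2/q$. Its first component then gives
$$|x_i+\partial_ig(x)-z_i|\le q\varepsilon+2r_i/q\le2s_i. \tag{12}$$

*Optimal transport.* Exchange $L_{i,z_i}$ with another member $L_{i,z'}$ of its family. These objectives agree at the other solution involved. The cost therefore changes by $[(x_i-z')^2-(x_i-z_i)^2]/(2m)$. By (1) and (9),
$$(x_i-z_i)^2-(x_i-z')^2\le2m\varepsilon^2<s_i^2.$$
If $|\Pi_i(x_i)-z_i|>s_i$, the next grid point from $z_i$ towards $x_i$ violates this inequality. Hence $|\Pi_i(x_i)-z_i|\le s_i$. Together with (12), this shows that $x$ is settled.

**Part (b).** Now let $p\in\mathbb R$ and $N=q^2$. Take $N$ *anchor* objectives centered at $(0,-1/3)$ and $N$ centered at $(0,1)$, all with $\ell_a=0$. For each $i$ and each of the $q$ midpoints $y$ between consecutive points of $Z_i$, take a *pair* of objectives centered at $(0,1/3)$, with
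$$\ell_{i,y,\pm}(x)=\pm Ns_i(x_i-y).$$
This gives $n=4N$ objectives. Let $(\theta,A)$ be a strong $\varepsilon$-solution.

If the counts of the two kinds of anchor in $A_1$ differ by $l$, then $V(A)=\text{const}-l^2/(18N^2)$. The minimum is at $|l|=N$, and every other value is larger by at least $1/(18N)>7q^{-6}$.

By (11), one group consists of all anchors at $(0,-1/3)$ and $N$ of the $2N$ paired objectives. Call it the central group. Its solution $(x,p)$ is within $q^{-2}$ of the origin, where $\omega=1$. The other solution is within $q^{-2}$ of $(0,2/3)$, where $\omega=0$.

Take paired objectives $a$ inside and $a'$ outside the central group. Exchanging them and using (1) gives
$$\ell_a(x)-\ell_{a'}(x)\le n\varepsilon^2.$$
At least $N$ paired objectives have $\ell\le0$. If the central group contained one with $\ell>n\varepsilon^2$, it would omit one with $\ell\le0$, contradicting this inequality. Symmetrically, it contains every paired objective with $\ell<-n\varepsilon^2$.

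If $|x_i-y|\ge s_i/2$, then $|\ell_{i,y,\pm}(x)|\ge Ns_i^2/2>n\varepsilon^2$. The central group then contains exactly the negative member of this pair. The affine terms of the pair contribute $-(s_i/2)\operatorname{sign}(x_i-y)$ to coordinate $i$ of the mean gradient.

For each $i$, at most one midpoint has $|x_i-y|<s_i/2$. Its contribution differs from this expression by at most $s_i$. Moreover,
$$\Big|\frac{s_i}2\sum_y\operatorname{sign}(x_i-y)-\Pi_i(x_i)\Big|\le\frac{s_i}2.$$
The mean gradient of the central group has norm at most $\sqrt2\,\varepsilon\le s_i$. Adding these three errors gives (3), so $x$ is settled. ∎

### B.3 Proof of Theorem 2

We use the following result of Zhou, Liu and Suzuki (2026, Corollary 8 with Hölder exponent one).

> There is an absolute $c_1>0$ such that the following holds whenever $0<\epsilon^2\le c_1L\Delta$. Consider the functions $f:\mathbb R^7\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. A randomized algorithm that returns $x$ with $\|\nabla f(x)\|<\epsilon$, with probability at least $1/2$ for every such $f$, needs at least $c_1L\Delta/\epsilon^2$ value-and-gradient queries in the worst case.

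Take any such $f$ with $L=\delta/4$. We may assume $4\varepsilon^2\le\delta\Delta$. Put
$$g(x)=f(x)+\varepsilon\sqrt{\|x\|^2+(4\varepsilon/\delta)^2}.$$
Then $\nabla g$ is $\delta/2$-Lipschitz, $\|\nabla g-\nabla f\|\le\varepsilon$, and
$$g(x)-g(0)\ge\max\{-\Delta,\ \varepsilon\|x\|-2\Delta\}. \tag{13}$$

**Construction.** Let $Z$ be a maximal $\varepsilon$-separated subset of the ball of radius $D=5\Delta/\varepsilon$ about the origin, with $0\in Z$. Write $|Z|=N+1$. Volume comparison gives $16\le N\le(11\Delta/\varepsilon^2)^7$.

On $\theta=(x,p)\in\mathbb R^7\times\mathbb R$, take $N-1$ copies of $\frac12\|\theta\|^2+g(x)$. For each $z\in Z$, also take
$$L_z(\theta)=\tfrac12\|\theta-(0,M)\|^2+g(x)+N\omega(\theta/M)\big(\tfrac12\|z\|^2-\langle z,x\rangle\big).$$
Thus $n=2N$. Start from $\theta^0_1=(0,M/N)$ and $\theta^0_2=(0,M)$.

We take $M$ sufficiently large. Its value and all implicit constants below depend only on $\delta,\Delta,\varepsilon$. The last term of $L_z$ has magnitude $O(M)$ and Hessian norm $O(1/M)$, so the instance is $\delta$-isotropic.

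**Localization.** Apply (10) to the centers $(0,0)$ and $(0,M)$. The function $V$ is minimized exactly when the objectives $L_z$ are split into parts of sizes $1$ and $N$. Every other matching has $V(A)-V^*\ge M^2/(4N^2)$. Giving the first solution the objective with $z=0$ shows that $\Phi(\theta^0)\le V^*+g(0)$.

Consider any pair with
$$F(\theta,A)\le V^*+g(0)+\Delta. \tag{14}$$
By (10) and (13),
$$V(A)-V^*+\tfrac14\sum_j\|\theta_j-\bar c_j\|^2=O(M).$$
For large $M$, the matching therefore minimizes $V$. Relabel so that $A_1$ contains just one objective $L_z$. Then $\|\theta_j-\theta_j^0\|=O(\sqrt M)$, so the cutoff is one near $\theta_1$ and zero near $\theta_2$. Writing $\theta_j=(x_j,p_j)$, we obtain exactly
$$F(\theta,A)=V^*+\frac{g(x_1)+g(x_2)}2+\frac14\Big[\|x_1-z\|^2+(p_1-M/N)^2+\|\theta_2-\theta_2^0\|^2\Big]. \tag{15}$$

By (13), this is at least $V^*+g(0)-\Delta$. Pairs violating (14) cost more, so the gap is at most $\Delta$. Equations (13)–(15) also give $g(x_1)-g(0)\le3\Delta$, and hence $\|x_1\|\le D$.

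**Recovering a stationary point.** Every $\varepsilon$-solution satisfies (14). Choose $z'\in Z$ within distance $\varepsilon$ of $x_1$. Exchanging $L_z$ and $L_{z'}$ in (15) and using (1) gives $\|x_1-z\|^2\le5\varepsilon^2$.

Let $\lambda$ be the weight of $L_z$ in $\xi_1$. Then
$$\big\|\big(x_1+\nabla g(x_1)-N\lambda z,\;\;p_1-\lambda M\big)\big\|\le\sqrt2\,\varepsilon.$$
Since $p_1=M/N+O(\sqrt M)$, we have $|N\lambda-1|=O(M^{-1/2})\le\varepsilon/D$. Therefore
$$\|\nabla f(x_1)\|\le(\sqrt2+\sqrt5+2)\,\varepsilon<6\varepsilon.$$
One query to $f$ simulates one query to the instance. The quoted result with $\epsilon=6\varepsilon$ completes the proof. ∎

### B.4 Proof of Corollary 1

An outer iteration of MosT uses $K$ rounds of $m$ queries. The first of these rounds determines the matching and $\rho$, and (1) always holds at that moment. MosT can therefore stop with an $\varepsilon$-solution as soon as $\rho\le\varepsilon$.

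By Theorem 1(a), on some instance it has $\rho>\varepsilon$ throughout its first
$$T_1=\Omega\big(\varepsilon^{-2}\log^{-36}(1/\varepsilon)\big)$$
outer iterations.

Just after any OT step, nonnegativity of the objectives gives
$$\Psi(\theta_j)\le\min_{a\in A_j}L_a(\theta_j)\le m\Phi(\theta^0)\le3m.$$
Also $\sigma\mu=\mu/(2\nu n)\ge1/(6n)$. If the next $J$ OT steps return the same matching, (5) shows that afterwards
$$\rho^2\le9m\,e^{-J/(6n)}.$$
Within the first $T_1$ iterations, a matching therefore lasts for at most $O(n\log(m/\varepsilon))$ consecutive iterations.

Since $n=\Theta_\delta(\log^4(1/\varepsilon))$, the number of changes is $\Omega(\varepsilon^{-2}\log^{-41}(1/\varepsilon))$. For small $\varepsilon$ this exceeds $1/\varepsilon\ge\exp(cn^{1/4})$. Letting $\varepsilon$ tend to zero gives infinitely many $n$. ∎
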